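# Byzantine Counting with Linearly Many Faults Through Extreme-Value Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Byzantine counting: the nodes of a bounded-degree expander, knowing nothing about its size $n$, must estimate $\log n$ while some of them behave arbitrarily. Chatterjee, Pandurangan and Robinson solved this problem with $O(n^{1-\gamma})$ faults and left open whether linearly many can be tolerated. We show that they can, on every bounded-degree expander, by a deterministic $O(\log n)$-round algorithm whose estimate is accurate to a factor $1\pm\delta$. On sufficiently good expanders it tolerates any fixed fraction of faults below $1/2$, and no algorithm tolerates $1/2$. The method applies a filtered consensus iteration to the matrix recording which node has heard of which identifier.

A randomized variant tolerates $O(n^{1-\gamma})$ faults in $O(\log^3 n)$ rounds with $O(\log n)$-bit messages. The previous small-message algorithm required fewer than $\sqrt n$ faults, and its time bound was proportional to their number.

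## 1 Introduction

Byzantine protocols for sparse networks typically assume that the nodes know the network size, or at least the order of its logarithm [1, 5, 13]. In a peer-to-peer system this number must itself be computed in the presence of faults. The difficulty is that one faulty node can report an arbitrarily large network behind it, while a coalition can try to make a large network look small.

Chatterjee, Pandurangan and Robinson [4] gave the first algorithms for this problem with adversarially placed faults. They noted that agreement protocols with global knowledge tolerate $\Theta(n)$ faults, and that it was unknown whether counting can do the same. Their analysis uses the fact that, with $n^{1-\gamma}$ faults, most nodes are at logarithmic distance from every fault. With linearly many faults, most nodes may be at constant distance from one.

We answer their question using a filter similar to that of Ma and Olshevsky [11], who recover a rank-one matrix with corrupted rows and columns by a consensus iteration that discards extreme values. That iteration never needs to identify the corruptions. It only needs them to be a minority in each neighborhood of a well-connected graph. We run a majority filter on a matrix indexed by nodes and identifiers, and read the network size from its diagonal.

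**Notation and conventions:** Logarithms are to base 2, $J$ is the all-ones matrix, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $A(S,S')=\sum_{u\in S,v\in S'}A(u,v)$, and $A_S$ is the principal submatrix on $S$. Implied constants depend only on the fixed parameters of each statement, and $n$ is sufficiently large in terms of those parameters.

## 2 Related Work

**Byzantine counting:** Randomly placed faults in small-world networks were treated in [3]. For adversarial placement, the best results we know are the two algorithms of [4]. In the table, $B$ is the faulty set and $\gamma,\xi,\varepsilon,\delta>0$ are constants.

| | Faults | Graphs | Rounds, large messages | Rounds, small messages | Estimate |
|---|---|---|---|---|---|
| [4], deterministic | $O(n^{1-\gamma})$ | all expanders | $O(\log n)$ | | $\Theta(\log n)$ |
| [4], randomized | $n^{1/2-\xi}$ | random regular | | $O(\lvert B\rvert\log^2 n)$ | $\Theta(\log n)$ |
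| Theorem 1(a) | $(\frac12-\varepsilon)n$ | good expanders | $O(\log n)$ | $O(n^{1+\delta})$ | $(1\pm\delta)\log n$ |
| Theorem 2 | $\Omega(n)$ | all expanders | $O(\log n)$ | $O(n^{1+\delta})$ | $(1\pm\delta)\log n$ |
| Theorem 3 | $O(n^{1-\gamma})$ | all expanders | | $O(\log^3 n)$ | $\Theta(\log n)$ |

**Agreement in sparse networks:** Dwork et al. [5] introduced almost-everywhere agreement. Upfal [13] and Bafna and Minzer [2] tolerate linearly many faults on known topologies. Augustine, Dufoulon and Pandurangan [1] handle unknown topologies with $o(n/\log n)$ faults, given an estimate of $n$. They point out that their random-walk approach stops at $n/\log n$, beyond which most walks meet a fault. We borrow two standard tools from this literature: pruning to a well-connected honest core, and the shrinking of small sets under majority votes [5, 13].

**Filtered consensus:** The M-MSR algorithm of [11] builds on the resilient consensus rule of LeBlanc et al. [10]. Our majority vote corresponds to its filtering step in the maximally trimmed form, the median. Estimating the size of a fault-free network by averaging is classical [9], and truncating a diffusion to keep its support small is an idea from local clustering [12].

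## 3 Problem Setup and Formulation

The network $G=(V,E)$ has $n$ nodes, which start together and communicate in synchronous rounds through numbered ports. Nodes have distinct identifiers, which can only be copied and compared. A node knows its identifier, its ports, and the constants in the relevant theorem. A *word* is one identifier or $O(\log n)$ bits, and a *small message* has $O(1)$ words.

An unknown set $B$, fixed before any coins are tossed, is Byzantine. Its members collude, know all states and all future coin tosses, and may send different messages on different ports. The other nodes are *honest*. Unlike [4], we allow Byzantine nodes to lie about their own identifiers. Our algorithms therefore also work in the model of [4], whereas our impossibility result uses this freedom.

Each honest node may output one irrevocable estimate $\hat\ell_v$, and it keeps relaying afterwards. We bound the accuracy and decision time of all but a small fraction of the honest nodes. Exceptions to both are necessary. A node with only Byzantine neighbors can be shown any view, so a deadline for that node would force constant-time decisions in all larger networks.

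**Definition 1.** *For a $d$-regular multigraph, let $A(u,v)$ be the fraction of the ports of $u$ that lead to $v$. The graph is a **$\lambda$-expander** if $\|A-J/n\|\le\lambda$.*

The matrix $A$ is symmetric and stochastic, and in a $\lambda$-expander
$$A(S,S')\le \frac{|S||S'|}{n}+\lambda\sqrt{|S||S'|}.\tag{1}$$

**Definition 2.** *A **$(\Delta,h)$-network** is a graph of maximum degree at most $\Delta$ in which every set $S$ with $|S|\le n/2$ has at least $h|S|$ neighbors outside $S$.*

**Definition 3.** *A nonempty set $P$ of honest nodes is an **$\eta$-core** if $A(v,P)\ge\frac12+\eta$ for every $v\in P$.*

As seen from a core, the remaining nodes form an $F$-local corruption in the sense of [10, 11], with $F=(\frac12-\eta)d$.

We ask two questions:

(i) Can $\log n$ be estimated when $|B|$ is linear in $n$, and up to what fraction?

(ii) Can polynomially many faults be tolerated with small messages in polylogarithmic time?

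## 4 The C-MSR method

Consider a matrix whose rows are nodes and whose columns are identifiers, with each node storing its own row. Initially a node holds $W$ tokens bearing its identifier. The nodes then repeatedly average their neighbors' rows. Without faults the matrix tends to $WJ/n$, whose entries reveal $n$.

Faults destroy this scale, since most tokens may be lost or replaced. However, if $W$ is somewhat larger than $n$, every entry of the core block remains positive. We therefore keep only the support of the matrix and filter each column by medians.

To see why this helps, imagine that the filter reaches consensus in every column, so that the core rows form a rank-one matrix $\mathbf 1w^\top$. The number of ones on the diagonal is then at most the number of ones in a row. Thus most nodes can find their own identifier only if the network is not much larger than a row. The proof will not need full consensus, only that full columns survive and sparse columns shrink.

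We call the method Counting-MSR (C-MSR). Honest nodes send the same message on all ports, and treat malformed or oversized messages as empty.

> **Algorithm 1: C-MSR at node $v$**
>
> **Input:** an integer $q$.
>
> For $T=1,2,\ldots$, run phase $T$ in rounds $qT+1,\ldots,(q+2)T$, with $W_T=2^{(q+2)T}$. Phases may overlap.
>
> 1. Set $X_v(\mathrm{id}_v)=W_T$ and $X_v(a)=0$ for all other identifiers $a$.
> 2. **Spread.** Repeat $T$ times: send the nonzero entries of $X_v$, and receive tables $X^1,\ldots,X^d$ of nonnegative integers, each with sum at most $W_T$. Set
> $$X_v(a)=\Big\lfloor \tfrac1d\textstyle\sum_{i}X^i(a)\Big\rfloor .$$
> 3. Set $L_v=\{a:X_v(a)>0\}$.
> 4. **Filter.** For $t=1,\ldots,T$: send $L_v$, and receive $d$ lists, each of size at most $2^{t-1}W_T$. Let $L_v$ consist of the identifiers that occur in more than $d/2$ of them.
> 5. **Accept** if $\mathrm{id}_v\in L_v$.
>
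> **Output:** $\hat\ell_v=qT$ for the first accepted phase $T$.

Averaging preserves the bound on the sum, and a filtering step at most doubles the bound on the list size. Hence honest messages are never discarded.

## 5 Convergence Analysis

We begin with graphs of strong expansion. All proofs are in the appendices.

**Theorem 1(a).** *For all $\varepsilon\in(0,\frac12)$ and $\delta\in(0,1)$ there are $q$ and $\lambda>0$ with the following property. On any $\lambda$-expander of constant degree with $|B|\le(\frac12-\varepsilon)n$, all but $\delta n$ honest nodes running C-MSR decide within $O(\log n)$ rounds, and their outputs satisfy*
$$(1-\delta)\log n\le\hat\ell_v\le\log n+O(1).\tag{2}$$
*Up to that time each honest node sends $O(n^{1+\delta})$ words and performs $O(n^{1+\delta})$ operations. With small messages, the same outputs are obtained in $O(n^{1+\delta})$ rounds.*

This covers almost all $d$-regular graphs for large constant $d$, since they are $(3/\sqrt d)$-expanders [7]. The fraction $1/2$ cannot be reached, however good the expansion.

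**Theorem 1(b).** *For every $\lambda>0$ there is a $d$ such that, for all $0<c_1<c_2$, no algorithm achieves the following on all sufficiently large $d$-regular $\lambda$-expanders with $|B|=n/2$: with probability at least $0.9$, all but $n/5$ honest nodes output a value in $[c_1\log n,c_2\log n]$. This holds with unlimited time and communication.*

Running C-MSR on a constant power of the graph extends it to all expanders, which answers the question of [4].

**Theorem 2.** *For all $\Delta$, $h>0$ and $\delta\in(0,1)$ there are $c>0$ and a deterministic algorithm that has the guarantees of Theorem 1(a) on every $(\Delta,h)$-network with $|B|\le cn$.*

### 5.1 Applying the filter with small messages

For question (ii), we replace the matrix by a single anonymous column. To test a size $m$, each node injects mass with probability $1/m$. If $n$ is a small constant fraction of $m$, one injection leaves most nodes with much more than the expected density. The algorithm of [4] waits for the *absence* of such rare signals, which an adversary can postpone by forging them. We wait for an *excess*, which it cannot cancel because mass is nonnegative. The filter then suppresses isolated false alarms.

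**Theorem 3.** *For all $\Delta$, $h>0$ and $\delta\in(0,1)$ there are $c>0$ and a randomized algorithm, using no identifiers and $O(\log n)$-bit messages, with the following property. On every $(\Delta,h)$-network with $|B|\le cn/\log n$, with probability at least $1-1/n$, all but $\delta n$ honest nodes decide within $O(\log^3n)$ rounds, and*
$$\log\frac{n}{|B|+1}-\log\log n-O(1)\le\hat\ell_v\le\log n+9.$$
*In particular, $\hat\ell_v=\Theta(\log n)$ if $|B|=O(n^{1-\gamma})$ for any fixed $\gamma>0$. The nodes need not know $\gamma$.*

### 5.2 Estimating the size itself

In the model of [4], local computation is free. Under that assumption the accuracy can be improved much further.

**Theorem 4.** *For all $\Delta$ and $h>0$ there are $c>0$ and a deterministic algorithm, with polynomial-size messages and unbounded local computation, such that on every $(\Delta,h)$-network with $|B|\le cn$, all but $O(|B|)$ honest nodes output $n\pm O(|B|)$ within $O(\log n)$ rounds.*

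An error of order $|B|$ is unavoidable in general, since each Byzantine node could conceal an extra pendant neighbor.

## 6 Discussion and Conclusions

Byzantine counting tolerates linearly many faults, with threshold $1/2$ on good expanders. The tolerance $n^{1-\gamma}$, previously known only with large messages, is achievable with small messages in polylogarithmic time.

We do not know whether linear tolerance and polylogarithmic communication can be achieved together. We also do not know whether the accuracy of Theorem 4 is possible with the nearly linear communication of C-MSR.

## A Analysis for Good Expanders

Throughout this appendix $G$ is a $\lambda$-expander, $H=V\setminus B$, and
$$\eta=\varepsilon/3,\qquad q=\lceil10/\delta\rceil,\qquad\lambda=\eta^22^{-q-1}.\tag{3}$$

### A.1 The core, spreading and filtering

**Lemma 1.** *If $|B|\le(\frac12-3\eta)n$, there is an $\eta$-core $P$ with $|H\setminus P|\le2^{-q}|B|$.*

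*Proof.* Let $Z_0=\{v\in H:A(v,H)<\frac12+2\eta\}$ and $z=|Z_0|$. The vector
$$A\mathbf 1_H-\tfrac{|H|}{n}\mathbf 1=-(A-J/n)\mathbf 1_B$$
has squared norm at most $\lambda^2|B|$, and its entries on $Z_0$ are below $-\eta$. Hence $z\le\lambda^2|B|/\eta^2$.

Starting from $Z=Z_0$, repeatedly add an honest node $v\notin Z$ with $A(v,Z)>\eta$. If $z=0$, nothing is added. Otherwise, each addition increases $A(Z,Z)$ by more than $2\eta$. After $z$ additions we would have $|Z|=2z$ and $A(Z,Z)>\eta|Z|$, whereas (1) gives
$$A(Z,Z)\le(2\lambda^2/\eta^2+\lambda)|Z|\le\eta^2|Z|.$$
So the process stops with $|Z|\le2z\le2^{-q}|B|$. Every node of $P=H\setminus Z$ satisfies $A(v,P)\ge\frac12+2\eta-\eta$. $\square$

The next lemma shows that the walks which stay inside the core, although rare, connect every pair of its nodes with substantial weight.

**Lemma 2.** *If $P$ is an $\eta$-core and $4n\le2^{qT}$, then $(A_P)^T(v,u)\ge2^{-T}/(4n)$ for all $u,v\in P$.*

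*Proof.* Let $D$ be diagonal with entries $D_v=A(v,P)\in[\frac12,1]$, and put $Q=D^{-1/2}A_PD^{-1/2}$. The unit vector $\phi(v)=(D_v/\sum_uD_u)^{1/2}$ satisfies $Q\phi=\phi$ and $\phi(u)\phi(v)\ge1/(2n)$.

Since $\|A_P-J/n\|\le\lambda$, the symmetric matrix $Q$ is within $2\lambda$ of a rank-one matrix. Its second singular value is therefore at most $2\lambda\le2^{-q}$, so
$$\|Q^T-\phi\phi^\top\|\le2^{-qT}\le\frac1{4n}.$$
Thus every entry of the $T$-th power of $Q$ is at least $1/(4n)$. Finally, $A_P\ge Q/2\ge0$ entrywise. $\square$

**Lemma 3.** *Suppose each node of an $\eta$-core $P$ repeatedly sends a bit, and then sets its bit to $1$ exactly when more than half of its ports delivered $1$. Fix $\sigma\in\{0,1\}$, and let $Y_t$ be the set of core nodes holding $\sigma$ after $t$ steps. If $|Y_0|\le\eta n/2$, then $|Y_t|\le2^{-2qt}|Y_0|$, whatever the other nodes send.*

*Proof.* A node $v\in Y_{t+1}$ received $\sigma$ on at least half of its ports. At most a fraction $\frac12-\eta$ of its ports leave $P$, so $A(v,Y_t)\ge\eta$. If $|Y_t|\le\eta n/2$, then (1) gives
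$$\eta|Y_{t+1}|\le\tfrac\eta2|Y_{t+1}|+\lambda\sqrt{|Y_t||Y_{t+1}|}.$$
Hence $|Y_{t+1}|\le(2\lambda/\eta)^2|Y_t|\le2^{-2q}|Y_t|$, and the claim follows by induction. $\square$

### A.2 Proof of Theorem 1(a)

Let $P$ be the core from Lemma 1.

**Upper bound.** Consider phase $T=T^*:=\lceil(\log n+2)/q\rceil$. Fix $u\in P$ and let $x=(X_v(\mathrm{id}_u))_{v\in P}$. All admitted tables are nonnegative, so a spreading step replaces $x$ by a vector that is at least $A_Px-\mathbf 1$. The row sums of $A_P$ are at most one. By Lemma 2, after $T$ steps every $v\in P$ has
$$X_v(\mathrm{id}_u)\ge\frac{W_T2^{-T}}{4n}-T\ge2^T-T\ge1.$$
So $\mathrm{id}_u$ belongs to every core list. It remains there during filtering, because more than half of the ports of each core node lead into $P$. Every core node therefore accepts this phase, and its output is at most $qT^*\le\log n+q+2$.

**Lower bound.** Consider any phase $T$. For an identifier $a$, let $Y_t(a)$ be the set of core nodes whose lists contain $a$ after $t$ filtering steps. Each initial list has at most $W_T$ elements, so
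$$\sum_a|Y_0(a)|\le nW_T.$$
Call $a$ *popular* if $|Y_0(a)|>\eta n/2$. There are at most $2W_T/\eta$ popular identifiers. Applying Lemma 3 to each remaining column gives
$$\sum_{a\text{ not popular}}|Y_T(a)|\le2^{-2qT}nW_T=2^{-(q-2)T}n.$$
A core node $v$ accepts exactly when $v\in Y_T(\mathrm{id}_v)$. Since core identifiers are distinct, the number of core nodes accepting phase $T$ is at most
$$2W_T/\eta+2^{-(q-2)T}n.\tag{4}$$

If $qT<(1-\delta)\log n$, then $W_T\le n^{(1-\delta)(1+2/q)}\le n^{1-\delta/2}$. Summing the two geometric series in (4) over these phases, and adding $|H\setminus P|$, we find that at most
$$\frac4\eta n^{1-\delta/2}+2^{3-q}n+2^{-q}n$$
honest nodes fail to output a value satisfying (2) by the end of phase $T^*$. This is at most $\delta n$ for large $n$, because $2^{4-q}\le5/q\le\delta/2$.

**Cost.** Phase $T^*$ ends in round $(q+2)T^*=O(\log n)$. Only phases with $T\le(1+2/q)T^*$ have started by then. A message of phase $T$ has $O(2^{(q+3)T})$ words, which for these phases is
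$$O\big(n^{(1+3/q)(1+2/q)}\big)=O(n^{1+0.6\delta}).$$
Summing over rounds and sorting the lists add only logarithmic factors. With small messages, run the phases consecutively and stretch each round of phase $T$ to $O(2^{(q+3)T})$ rounds. This schedule does not depend on $n$. $\square$

### A.3 Proof of Theorem 1(b)

We use a simulation argument in the style of [6]. For large even $d$, choose $(d/2)$-regular $\lambda$-expanders $\Gamma_1,\Gamma_2$ of large sizes $n_1,n_2$ with
$$c_2\log(2n_1)<c_1\log(2n_2).$$
Let $G_i$ have vertex set $V(\Gamma_i)\times\{0,1\}$, with $(u,a)$ adjacent to $(v,b)$ whenever $u$ is adjacent to $v$. Its normalized adjacency matrix is that of $\Gamma_i$ tensored with the $2\times2$ matrix $J/2$. So $G_i$ is a $d$-regular $\lambda$-expander. Make layer $1$ Byzantine. The honest nodes form a copy of $\Gamma_i$, and each has $d/2$ further ports controlled by the adversary.

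Run the supposed algorithm, with distinct identifiers, at every node of the Cartesian product $\Gamma_1\,\square\,\Gamma_2$. Fix one of the copies of $\Gamma_i$ in this product. Its behavior is distributed as that of the honest nodes in an execution on $G_i$, with matching port numbers, in which the adversary simulates the rest of the product.

Consequently, the expected fraction of this copy that outputs a value in $[c_1\log(2n_i),c_2\log(2n_i)]$ is at least $0.9\cdot\frac35>\frac12$. For each $i$, the copies of $\Gamma_i$ partition the product. Thus each of two disjoint intervals contains the outputs of more than half of all nodes in expectation, a contradiction. $\square$

## B Analysis for Arbitrary Expanders

**Lemma 4.** *For all $\Delta,h,\lambda>0$, a $(\Delta,h)$-network can simulate, with constant overhead, a constant-degree $\lambda$-expander on the same nodes in which each honest node sends the same message on all ports. The simulated network has a Byzantine set $B'\supseteq B$ that depends only on $G$ and $B$, with $|B'|=O(|B|)$.*

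*Proof.* Add loops until every node has $2\Delta$ ports. The resulting matrix $A_0$ has diagonal entries at least $1/2$, so it is positive semidefinite. Its conductance $\Phi=\min_{0<|S|\le n/2}A_0(S,V\setminus S)/|S|$ is at least $h/(2\Delta)$. Cheeger's inequality [8] bounds its second eigenvalue by $1-\Phi^2/2$. Hence $A=A_0^k$ is a $\lambda$-expander for a constant $k$. Its ports are the sequences of $k$ original ports.

To simulate one round, every node sends its message. In each of the next $k-1$ rounds it forwards the tuple it has just received, truncated to the scheduled length. A node at distance more than $k$ from $B$ correctly obtains the message from the end of each port sequence. Let $B'$ consist of all other nodes. Then $|B'|\le(\Delta+1)^k|B|$. $\square$

From now on we work in the simulated network. We use (3) with $\varepsilon=1/4$, so $\eta=1/12$, and with $\delta/2$ in place of $\delta$ (any fixed $\delta$ will do for Theorem 4). Write $b=|B'|$ and $H=V\setminus B'$. We take $c$ small enough that $b\le\delta n/4$, and let $P$ be the core from Lemma 1.

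### B.1 Proof of Theorem 2

Apply Theorem 1(a) to the simulated network. At most $b+\delta n/2\le\delta n$ honest nodes are exceptional, and all costs grow by constant factors. $\square$

### B.2 Proof of Theorem 3

The algorithm runs consecutive phases $j=j_0,j_0+1,\ldots$, where $j_0$ is a constant chosen below. Phase $j$ has $m=2^j$ and consists of $2048j$ independent trials:

1. Each node *fires* with probability $1/m$. It sets $x_v=m^2$ if it fires and $x_v=0$ otherwise.
2. For $j$ rounds, it replaces $x_v$ by the floor of the average of the values received. Anything other than an integer in $[0,m^2]$ counts as $0$.
3. It sets a flag if $x_v\ge72m$, and applies $j$ steps of the rule in Lemma 3 to the flag.
4. If its flag is now set and it has not yet decided, it outputs $j$.

The phases with $j\le\log n+9$ take $O(\log^3n)$ rounds and use $O(\log n)$-bit messages.

**Few nodes decide early.** Call a phase *early* if $m\le n/(10(b+1)\log n)$. By the Chernoff bound, the probability that more than $2n/m$ nodes of $H$ fire in a given early trial is at most $e^{-n/(3m)}\le n^{-3}$. There are $O(\log^2n)$ early trials. Suppose this happens in none of them.

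Since $A$ is doubly stochastic, one averaging step increases $\sum_{v\in H}x_v$ by at most $bm^2$. At the end of step 2,
$$\sum_{v\in H}x_v\le m^2\,(2n/m+bj)\le3nm.$$
So at most $n/24=\eta n/2$ core nodes set their flags. By Lemma 3, at most $4^{-j}n$ have them set after filtering. Altogether at most $n\sum_{j\ge j_0}2048j\,4^{-j}$ core nodes decide early. Choose $j_0$ to make this at most $\delta n/2$.

**All core nodes decide in time.** Consider the phase with $256n\le m<512n$. Every entry of $A^j$ is at least $1/n-\lambda^j\ge3/(4n)$. Extend $A_H$ by zeros to all of $V$. A walk of length $j$ from a uniform starting node meets $B'$ with probability at most $(j+1)b/n$. Therefore the nonnegative matrix $A^j-(A_H)^j$ has entry sum at most $(j+1)b$.

Call a pair $(v,u)$ *weak* if $(A_H)^j(v,u)<1/(2n)$. The number of weak pairs is at most $4n(j+1)b$, which is at most $n^2/48$ for small $c$. Hence at least $n/2$ columns $u$ contain at most $n/24$ weak pairs. Call these nodes $u$ *good*. They lie in $H$, and their set does not depend on the coins.

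Suppose a good node $u$ fires. By nonnegativity, all but $n/24$ core nodes finish step 2 with
$$x_v\ge m^2(A_H)^j(v,u)-j\ge128m-j\ge72m.$$
Lemma 3 with $\sigma=0$ leaves at most $4^{-j}n<1$ core nodes unflagged, so every core node has decided. The probability that no good node fires during the phase is at most
$$(1-1/m)^{2048j\cdot n/2}\le e^{-2j}\le n^{-2}.$$

The total failure probability is at most $1/n$. Outside the failure event, all but $2b+\delta n/2\le\delta n$ honest nodes output a value $j$ with $n/(10(b+1)\log n)<2^j<512n$. Since $b=O(|B|)$, this is the stated bound. $\square$

### B.3 Proof of Theorem 4

We use exhaustive decoding, in the spirit of [13]. The time-$0$ *view* of a node is its identifier. In each round nodes send their current views, and a node's next view consists of its identifier and the messages received, in port order. Malformed messages are replaced by blanks. Views have polynomial size for $O(\log n)$ rounds.

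An *explanation* of a time-$T$ view is an execution of this protocol on some $d$-regular $\lambda$-expander, together with an $\eta$-core containing a node with that view. Its *size* is the number of nodes, and its *defect* is the number of nodes outside the core.

**Lemma 5.** *Suppose a time-$T$ view has explanations of sizes $n_1,n_2$ and defects $b_1,b_2$, with $T\ge2\log n_2+5$. Then $n_1\le12n_2$ and $n_1\le n_2+26(b_1+b_2)$.*

*Proof.* Let $A$ be the matrix of the first explanation. Let $K_t$ be the set of its core nodes whose time-$t$ view is also held by a core node of the second. Then $K_T\ne\emptyset$. Views contain identifiers, so this matching of nodes is injective and $|K_t|\le n_2$.

For a matched pair of nodes, at least a fraction $2\eta=1/6$ of the port numbers lead into the core in both explanations. Each such port leads into $K_{t-1}$. Hence $A(K_t,K_{t-1})\ge|K_t|/6$, and (1) gives
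$$|K_{t-1}|\ge\min\{n_1/12,\;2|K_t|\}.$$
Since $|K_t|\le n_2$, it follows that $|K_t|\ge n_1/12$ for all $t\le t_0:=T-\lfloor\log n_2\rfloor-1$. This proves the first claim.

Let $Y_t$ be the complement of $K_t$ in the first network. A port from $K_t$ to $Y_{t-1}$ must leave the core in one of the two explanations, so $A(K_t,Y_{t-1})\le b_1+b_2$. For $1\le t\le t_0$, (1) yields
$$|Y_{t-1}|=A(K_t,Y_{t-1})+A(Y_t,Y_{t-1})\le b_1+b_2+\tfrac{11}{12}|Y_{t-1}|+\tfrac\lambda2\big(|Y_t|+|Y_{t-1}|\big).$$
As $\lambda\le10^{-3}$, we obtain $|Y_{t-1}|\le13(b_1+b_2)+|Y_t|/2$. Also $2^{t_0}\ge16n_2>n_1$, so iterating gives $|Y_0|<26(b_1+b_2)+1$. Finally, $n_1-n_2\le|Y_0|$. $\square$

A node waits for the first round $T$ in which its view has an explanation of some size $n_0$ with $2\log n_0+5\le T$. In round $T+8$, among the explanations of its current view that have size at most $16n_0$, it chooses one of minimum defect and outputs its size.

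For a node of $P$, the true execution is an explanation with defect at most $2b$. So $T\le2\log n+6$, and Lemma 5 gives $n\le12n_0$. The true execution therefore takes part in the final minimization, and the chosen explanation also has defect at most $2b$. Since $T+8\ge2\log(16n_0)+5$, Lemma 5 applies to these two explanations in both orders. The output differs from $n$ by at most $104b=O(|B|)$, and only $n-|P|=O(|B|)$ nodes are excluded. $\square$
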